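\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\net}{\mathrm{net}}
\newcommand{\sm}{\operatorname{softmax}_\lambda}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for Sandbox Learning in Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sandbox learning algorithm of Zaman, Koppel, Bhatt and Ba\c{s}ar approximates the equilibrium of a Mean-Field Game from one trajectory of one agent. We give a short, self-contained proof of its convergence theorem and of the estimation bounds behind it. Each episode is written as a single relaxation step, after which one telescoping inequality bounds both the policy error and the mean-field error. The estimation bounds follow by counting transitions and by subtracting one martingale from the $Q$-iterates. The only probabilistic tool is the Azuma--Hoeffding inequality. The proof also shows that the output converges without separating the two time-scales, and that the learning rates can be tuned to give sample complexity $\Os(\epsilon^{-3-\tau})$ for any fixed $\tau>0$.
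\end{abstract}

\section{INTRODUCTION}

In a Mean-Field Game (MFG) \citep{huang2006,lasry2007}, a generic agent responds to the state distribution of a large population. An equilibrium is a policy and a distribution that reproduce each other. Early reinforcement learning methods for finding one, such as that of \citet{guo2019}, query a simulator of the population. \citet{zaman2023} showed that a single sample path of the agent is enough, and proved finite sample bounds for their \emph{Sandbox learning} algorithm.

That algorithm does little more than form convex combinations. Its analysis, however, takes eleven lemmas and imports several results on Markov chain estimation and asynchronous stochastic approximation. This suggests a question:
\begin{center}
\emph{Do convexity and one concentration inequality suffice to analyze Sandbox learning?}
\end{center}
We show that they do.

\subsection{Main Results}
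The main idea is to average over episodes first and to use the contraction property of the game afterwards, when the learning rates have left the calculation.
\begin{enumerate}
\item We prove the main theorem of \citet{zaman2023} with explicit constants (Theorem~\ref{thm:main}). Drift, exploration, projection and estimation error are absorbed into the target of one relaxation step per episode. On average, the iterates of a relaxation are nearly as close to a slowly moving reference as its targets are. The two bounds of the theorem are two choices of reference.
\item A third choice of reference bounds the error of the output (Corollary~\ref{cor:out}). The bound has no term for the gap between the time-scales, which lowers the sample complexity.
\item The theorem takes the accuracy of two estimators as a hypothesis, and most of the original analysis goes into establishing it. We prove this accuracy as well (Lemmas~\ref{lem:visit}--\ref{lem:Q}). The argument needs no multi-step transition probabilities, no conditioning on a delayed past, and no tracking of a moving optimal $Q$-function.
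\end{enumerate}
The Appendix contains all proofs. The proof of Theorem~\ref{thm:main}, in Section~\ref{app:main}, can be read independently of the others.

\subsection{Relevant Literature}
\textbf{The closest work is \citet{zaman2023}}, whose proof is the only earlier one we know for this algorithm. It derives one error recursion for the policy and another for the mean-field, carries every perturbation through them, and sums each by parts. We keep the summation by parts, but perform it once, on an abstract relaxation. For the estimators, that paper uses Freedman's inequality and extends the $Q$-learning analysis of \citet{qu2020} to a time-varying chain, the latter through six auxiliary lemmas. We replace this part entirely. The table compares the two proofs.

\begin{center}
\begin{tabular}{lll}
\hline
Step & \citet{zaman2023} & This work\\
\hline
Exploration & multi-step path probabilities & counting transitions\\
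Transition matrix & Freedman's inequality & Azuma--Hoeffding\\
$Q$-learning & shifted martingales, simulation lemma & Azuma--Hoeffding, convexity\\
Policy and mean-field & two perturbed error recursions & one telescoping inequality\\
Output & needs separated time-scales & needs no separation\\
\hline
\end{tabular}
\end{center}
Section~\ref{app:lit} discusses later work and credits the techniques we borrow.

\section{FORMULATION \& BACKGROUND}

The state space $\Ss$ and action space $\As$ are finite, of sizes $S$ and $A$. A mean-field $\mu\in\Ps(\Ss)$ determines a Markov Decision Process (MDP) with kernel $P(\cdot\mid s,a,\mu)$, rewards $R(s,a,\mu)\in[0,1]$ and discount factor $\rho\in(0,1)$. Put $B:=1/(1-\rho)$. The optimal $Q$-function takes values in $[0,B]$ and satisfies
\begin{equation}\label{eq:bellman}
Q^*_\mu(s,a)=R(s,a,\mu)+\rho\sum_{s'}P(s'\mid s,a,\mu)V^*_\mu(s'),\qquad V^*_\mu(s):=\max_aQ^*_\mu(s,a).
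\end{equation}
A policy $\pi:\Ss\to\Ps(\As)$ induces the matrix $P_{\pi,\mu}(s,s'):=\sum_a\pi(a\mid s)P(s'\mid s,a,\mu)$. Policies are compared in the norm $\norm{f}_{TV}:=\max_s\sum_a|f(a\mid s)|$. For $\lambda>0$, let $\sm(Q)$ be the policy with probabilities proportional to $e^{\lambda Q(s,a)}$. The optimality and consistency operators are
\[
\Gamma^\lambda_1(\mu):=\sm(Q^*_\mu),\qquad \Gamma_2(\pi,\mu):=P_{\pi,\mu}^\top\mu .
\]
We work under the contraction assumption of \citet{zaman2023}.

\begin{assumption}\label{asm:contr}
There are constants $d_1,d_2,d_3\ge0$ with $\bar d:=1-d_1d_2-d_3>0$ such that, for all $\pi,\pi',\mu,\mu'$,
\begin{align*}
\norm{\Gamma^\lambda_1(\mu)-\Gamma^\lambda_1(\mu')}_{TV}&\le d_1\norm{\mu-\mu'}_1,\\
\norm{\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu')}_1&\le d_2\norm{\pi-\pi'}_{TV}+d_3\norm{\mu-\mu'}_1 .
\end{align*}
\end{assumption}

The map $\mu\mapsto\Gamma_2(\Gamma^\lambda_1(\mu),\mu)$ is then a contraction, so exactly one pair satisfies $\pi^*=\Gamma^\lambda_1(\mu^*)$ and $\mu^*=\Gamma_2(\pi^*,\mu^*)$. This pair is the Boltzmann mean-field equilibrium \citep{cui2021}.

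\section{SANDBOX REINFORCEMENT LEARNING}

We recall the algorithm of \citet{zaman2023}. It runs for $K\ge2$ episodes of $T$ steps, with learning rates
\[
c^k_{\pi,t}=c_\pi k^{-\theta}t^{-\zeta},\qquad c^k_{\mu,t}=c_\mu k^{-\gamma}t^{-\zeta},\qquad \beta_t=\min\{1,\,c_\beta(t+1)^{-\nu}\}.
\]
Here $c_\pi,c_\mu\in(0,1]$, $c_\beta>0$, $0<\theta<\gamma<1<\zeta$ and $\frac12<\nu\le1$. Let $u$ be the uniform policy and $\psi\in[0,1]$ the exploration weight. Fix a finite $\epsilon^\net$-net of $\Ps(\Ss)$ in $\norm{\cdot}_1$. Step $t$ of episode $k$ begins with
\begin{align}
\pi^k_t&=(1-c^k_{\pi,t})\pi^k_{t-1}+c^k_{\pi,t}\big((1-\psi)\sm(Q^k_t)+\psi u\big),\label{eq:pi}\\
\mu^k_t&=(1-c^k_{\mu,t})\mu^k_{t-1}+c^k_{\mu,t}(\hat P^k_t)^\top\mu^k_{t-1}.\label{eq:mu}
\end{align}
When $t=1$, the result of \eqref{eq:mu} is replaced by a nearest point of the net. The agent then draws $a_t\sim\pi^k_t(\cdot\mid s_t)$ and $s_{t+1}\sim P(\cdot\mid s_t,a_t,\mu^k_t)$, and updates
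\begin{align*}
Q^k_{t+1}(s_t,a_t)&=(1-\beta_t)Q^k_t(s_t,a_t)+\beta_t\Big(R(s_t,a_t,\mu^k_t)+\rho\max_aQ^k_t(s_{t+1},a)\Big),\\
\hat P^k_{t+1}(s,s')&=\frac{\#\{l\le t:s_l=s,\ s_{l+1}=s'\}+1/S}{\#\{l\le t:s_l=s\}+1}.
\end{align*}
The other entries of $Q$ are unchanged, and the counts refer to the current episode. The next episode continues from the state $s_{T+1}$, with
\[
(\pi^{k+1}_0,\mu^{k+1}_0,Q^{k+1}_1,\hat P^{k+1}_1)=(\pi^k_T,\mu^k_T,Q^k_{T+1},\hat P^k_{T+1}).
\]
Initially $\hat P^1_1$ is stochastic and $Q^1_1$ has entries in $[0,B]$. We have written $\beta_t$ with a cap at $1$ so that all $Q$-iterates stay in $[0,B]$, a bound that the original analysis also uses. The cap is inactive if $c_\beta\le1$, and it plays no role in Theorem~\ref{thm:main}.

Write $\pi^k:=\pi^k_1$, $\mu^k:=\mu^k_1$ and $\avg{x}:=\frac1K\sum_{k=1}^{K-1}x^k$. The output is $(\avg\pi,\avg\mu)$. Set
\[
\alpha_k:=c_\pi(k+1)^{-\theta},\qquad \omega_k:=c_\mu(k+1)^{-\gamma},\qquad \kappa:=4\sum_{t\ge2}t^{-\zeta}\le\frac{\zeta+1}{\zeta-1}\,2^{2-\zeta}.
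\]
Thus $\kappa=\Os(2^{1-\zeta})$ for $\zeta$ bounded away from $1$ (the original proof takes $\zeta\ge1.1$). A step $t\ge2$ moves the policy by at most $2c^k_{\pi,t}\le4\alpha_kt^{-\zeta}$, and similarly for the mean-field. Hence
\begin{equation}\label{eq:drift}
\norm{\pi^k_t-\pi^k}_{TV}\le\kappa\alpha_k\le\kappa,\qquad \norm{\mu^k_t-\mu^k}_1\le\kappa\omega_k\le\kappa\qquad(1\le t\le T).
\end{equation}

\section{FINITE TIME BOUNDS FOR SANDBOX LEARNING}\label{sec:bounds}

We first bound the estimation errors inside an episode, and then the errors across episodes. The first task uses the following conditions, which are implied by the Lipschitz and communication conditions under which \citet{zaman2023} prove their estimation lemmas.

\begin{assumption}[Lipschitz, communicating MDPs]\label{asm:comm}
There is $L>0$ such that, for all $s,a,\mu,\mu'$,
\[
|R(s,a,\mu)-R(s,a,\mu')|+\norm{P(\cdot\mid s,a,\mu)-P(\cdot\mid s,a,\mu')}_1\le L\norm{\mu-\mu'}_1 .
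\]
There is $p\in(0,1]$ such that, for each $\mu$ in the net, the edges $s\to s'$ with $\max_aP(s'\mid s,a,\mu)\ge p$ form a strongly connected graph on $\Ss$.
\end{assumption}

Since the net is finite, $p$ exists as soon as every state is reachable from every other at each net point. If this holds at every $\mu\in\Ps(\Ss)$, then continuity and compactness give one $p$ for all nets.

Fix $\delta\in(0,1)$ and define
\[
\Lambda:=\log\frac{6S^2AKT^2}{\delta},\qquad q:=\frac{1+\rho}2,\qquad \sigma:=\frac{c_\pi e^{-\lambda B}p}{2A},\qquad c:=\frac{(1-q)\sigma^S}{2S}.
\]
In Lemmas~\ref{lem:visit}--\ref{lem:Q}, Assumption~\ref{asm:comm} is in force and $\zeta$ is large enough that $L\kappa\le p/2$. \emph{The three lemmas hold together, for all $k\le K$ and $1\le t\le T+1$, on one event of probability at least $1-\delta$.} The constants $C,C_0,C_1,\dots$ depend only on $S,A,\rho,\lambda,L,p,c_\pi,c_\beta,\nu$.

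\begin{lemma}[Exploration]\label{lem:visit}
If $t\ge C_0\Lambda$, where $C_0:=18S^2/c^2$, then every state-action pair is visited at least $ct$ times during steps $\lceil qt\rceil,\dots,t-1$ of episode $k$.
\end{lemma}

The softmax explores by itself, so this bound does not deteriorate as $\psi\to0$. It controls both estimators.

\begin{lemma}[Transition matrix]\label{lem:P}
$\norm{\hat P^k_t-P_{\pi^k,\mu^k}}_F\le C\big(\sqrt{\Lambda/t}+\kappa\big)$.
\end{lemma}

\begin{lemma}[$Q$-learning]\label{lem:Q}
If $\nu<1$, or if $\nu=1$ and $c_\beta\ge2/c$, then $\norm{Q^k_t-Q^*_{\mu^k}}_\infty\le C\big(\sqrt\Lambda\,t^{1/2-\nu}+\kappa\big)$.
\end{lemma}

These are the rates in Lemmas 2 and 3 of \citet{zaman2023}. They show that the hypothesis of the main theorem holds with probability at least $1-\delta$ once $T$ and $\zeta$ are large. The theorem itself is deterministic.

\begin{theorem}\label{thm:main}
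Let Assumption~\ref{asm:contr} hold, and let $\epsilon^\net\le c_\mu\bar d\epsilon/K^\gamma$ for some $\epsilon>0$. Consider any sample path on which the estimates passed between episodes\footnote{\citet{zaman2023} index these estimates by $T$ in their analysis. Lemmas~\ref{lem:P} and~\ref{lem:Q} cover both indices.} satisfy
\[
\norm{\hat P^k_{T+1}-P_{\pi^k,\mu^k}}_F\le\epsilon_P,\qquad \norm{Q^k_{T+1}-Q^*_{\mu^k}}_\infty\le\epsilon_Q/\lambda\qquad(k<K).
\]
Define $e^k_\pi:=\norm{\pi^k-\Gamma^\lambda_1(\mu^k)}_{TV}$, $e^k_\mu:=\norm{\mu^k-\mu^*}_1$, and
\[
E_\pi:=\frac2{c_\pi}K^{\theta-1}+\epsilon_Q+\kappa+2\psi,\qquad E_\mu:=\frac2{c_\mu}K^{\gamma-1}+\sqrt S\epsilon_P+\kappa+\bar d\epsilon .
\]
Then
\begin{align}
\avg{e_\pi}&\le E_\pi+\frac{(4+2\kappa)d_1c_\mu}{(1+\theta-\gamma)c_\pi}K^{\theta-\gamma}
=\Os\big(K^{\theta-1}+K^{\theta-\gamma}+\epsilon_Q+2^{1-\zeta}+\psi\big),\label{eq:T1}\\
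\avg{e_\mu}&\le\frac{E_\mu+d_2\avg{e_\pi}}{\bar d}
=\Os\big(K^{\gamma-1}+\epsilon+\epsilon_P+2^{1-\zeta}+\avg{e_\pi}\big).\label{eq:T2}
\end{align}
\end{theorem}

This is Theorem 1 of \citet{zaman2023} in the form that their proof reaches. Their printed statement leaves out three things that appear in the concluding displays of that proof: the exploration term in \eqref{eq:T1} (written there as $\Os(\epsilon)$, with $\psi\le\epsilon/4$), the drift term in \eqref{eq:T2}, and the constant factor $d_2/\bar d$. Section~\ref{app:ex} shows that the two additive terms cannot be dropped. Next we bound the error of the output.

\begin{corollary}\label{cor:out}
Under the conditions of Theorem~\ref{thm:main}, but with any $\theta,\gamma\in[0,1)$, we have $\avg{e_\mu}\le(E_\mu+d_2E_\pi)/\bar d$ and
\[
\norm{\avg\pi-\pi^*}_{TV}+\norm{\avg\mu-\mu^*}_1\le E_\pi+\frac{1+d_1}{\bar d}(E_\mu+d_2E_\pi)+\frac2K .
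\]
\end{corollary}

For $\psi\le\epsilon/4$, this is Corollary 1 of \citet{zaman2023} with the term $\Os(K^{\theta-\gamma})$ removed. When $\psi=\Os(\epsilon_Q)$ and $\epsilon_Q+\kappa=\Os(\epsilon)$, as in their application, \eqref{eq:T1} and the bound on $\avg{e_\mu}$ just stated also give their theorem exactly as printed.

To count samples, treat $p$ as a constant, as the original analysis treats its exploration constant, and take $c_\beta$ as in Lemma~\ref{lem:Q}. Given $\epsilon\in(0,1)$ and $\theta<\gamma$, choose $\psi\le\epsilon$, $\kappa\le\min\{\epsilon,p/(2L)\}$, $K=\lceil\epsilon^{-1/(1-\gamma)}\rceil$, a net as in Theorem~\ref{thm:main}, and the least $T$ with $\Lambda T^{1-2\nu}\le\epsilon^2$. By Lemmas~\ref{lem:P}--\ref{lem:Q} and Corollary~\ref{cor:out}, the output has error $\Os(\epsilon)$ with probability at least $1-\delta$ after
\[
KT=\tilde\Os\Big(\epsilon^{-\frac1{1-\gamma}-\frac2{2\nu-1}}\Big)
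\]
samples, where $\tilde\Os$ hides logarithms. The original tuning $\gamma=\frac12$, $\nu=1$ gives the exponent $4$. With $\nu=1$ and $\gamma$ small, the exponent is arbitrarily close to $3$.

\section{CONCLUSION \& FUTURE WORK}

The guarantees for Sandbox learning follow from a telescoping inequality across episodes and a single Azuma--Hoeffding event within them. Separation of the time-scales is used only to show that the policy tracks $\Gamma^\lambda_1(\mu^k)$ however poor the transition estimates are. We have not optimized the constants in Lemmas~\ref{lem:visit}--\ref{lem:Q}, which are exponential in $S$ and $\lambda B$. It would be useful to have an equally short argument with sharp dependence on the MDP.

\appendix
\section*{\centering Appendix}

\section{EXTENDED LITERATURE}\label{app:lit}

Simultaneous updates of the policy and the mean-field, under conditions of the form of Assumption~\ref{asm:contr}, were analyzed by \citet{xie2020} with access to $\Gamma_2$. Later work includes a joint Lyapunov function for two time-scale $Q$-learning under a Doeblin condition \citep{an2024} and a single-loop method for herding games \citep{zeng2024}. \citet{zhang2024,zhang2025} already showed that a single agent can learn an equilibrium on one time-scale, and the latter paper reports better sample complexity than two time-scale methods. These results concern other algorithms under other hypotheses. Our improvement in sample complexity is a statement about Sandbox learning only.

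Several devices below are classical. The telescoping in Lemma~\ref{lem:avg} is that of regret bounds with decreasing step sizes and moving comparators \citep{zinkevich2003}; see \citet{dallanese2019} for inexact iterations that track moving fixed points. Subtracting a noise process from the $Q$-iterates and contracting over successive windows goes back to \citet{tsitsiklis1994} and \citet{evendar2003}. The process we subtract is a plain partial sum, as in the noise condition of \citet{kushner1978}, and the noise is evaluated at $V^*$, as in \citet{li2020}. The lower bound on softmax probabilities is standard \citep{singh2000}. For a fixed MDP, \citet{nanda2025} analyze $Q$-learning with time-varying policies, assuming only that some policy induces an irreducible chain.

\section{Proofs of Results in Section~\ref{sec:bounds}}

Sections~\ref{app:visit}--\ref{app:Q} concern one episode at a time. There we drop the index $k$ and write $P_l:=P_{\pi_l,\mu_l}$, $i_l:=(s_l,a_l)$, $V^*:=V^*_{\mu_1}$ and
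\[
\xi_l:=\rho V^*(s_{l+1})-\rho\sum_{s'}P(s'\mid i_l,\mu_l)V^*(s').
\]
Fix a window $1\le m<t\le T+1$, states $s,s'$ and an action $a$. For $m\le l<t$, each of
\begin{gather*}
\one\{s_l=s\}\big(\one\{s_{l+1}=s'\}-P_l(s,s')\big),\qquad
\one\{s_l=s\}\big(\one\{a_l=a\}-\pi_l(a\mid s)\big),\\
\one\{i_l=(s,a)\}\,\beta_l\xi_l/(\beta_mB)
\end{gather*}
is bounded by $1$ in absolute value, is determined by the history up to $s_{l+1}$, and has mean zero given the history up to $s_l$. The Azuma--Hoeffding inequality \citep{azuma1967} states that a sum of $n$ martingale differences bounded by $1$ exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2n)}$. There are at most $3S^2A$ sequences, $T^2$ windows and $K$ episodes. So, with probability at least $1-\delta$, every such sequence $X_l$ satisfies
\begin{equation}\label{eq:event}
\Big|\sum_{l=m}^{t-1}X_l\Big|\le r_t:=\sqrt{2t\Lambda}\qquad\text{in every window of every episode.}
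\end{equation}
This is the event of Section~\ref{sec:bounds}. The three lemmas follow from it deterministically.

\subsection{Proof of Lemma~\ref{lem:visit}}\label{app:visit}
\begin{proof}
Some state is visited often, and frequent visits propagate along edges.

The $Q$-iterates lie in $[0,B]$, so the policy $(1-\psi)\sm(Q)+\psi u$ in \eqref{eq:pi} has all entries at least $e^{-\lambda B}/A$. The first update of the algorithm gives it weight $c_\pi$, and all later updates are convex combinations. Hence $\pi_l(a\mid s)\ge c_\pi e^{-\lambda B}/A\ge\sigma$ throughout. If $s\to s'$ is an edge of the graph of the net point $\mu_1$, then \eqref{eq:drift} gives $\max_aP(s'\mid s,a,\mu_l)\ge p-L\kappa\ge p/2$, and so $P_l(s,s')\ge\sigma$.

Let $N(s)$ and $N(s,a)$ count visits in the window $\lceil qt\rceil\le l<t$. At most $N(s')+1$ of these steps lead from $s$ to $s'$. Since $r_t\ge1$, \eqref{eq:event} gives
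\[
N(s')\ge\sigma N(s)-2r_t\quad\text{for each edge }s\to s',\qquad N(s,a)\ge\sigma N(s)-r_t .
\]
Some state has at least $((1-q)t-1)/S$ visits, and every state is reached from it along at most $S-1$ edges. Therefore every pair satisfies
\[
N(s,a)\ge\sigma^S\,\frac{(1-q)t-1}{S}-2Sr_t\ge2ct-3Sr_t ,
\]
which is at least $ct$ when $t\ge18S^2\Lambda/c^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:P}}
\begin{proof}
For $t<C_0\Lambda$ the claim holds because both matrices are stochastic. Otherwise let $N\ge ct$ be the number of visits to $s$ before step $t$. By \eqref{eq:drift}, $|P_l(s,s')-P_1(s,s')|\le(1+L)\kappa$. By \eqref{eq:event} with $m=1$, the number of transitions from $s$ to $s'$ is therefore within $r_t+N(1+L)\kappa$ of $NP_1(s,s')$. Hence
\[
|\hat P_t(s,s')-P_1(s,s')|\le\frac{r_t+1}{ct}+(1+L)\kappa ,
\]
and the Frobenius norm is at most $S$ times this bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Q}}\label{app:Q}
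\begin{proof}
We show that the error contracts by the factor $q$ over the window of Lemma~\ref{lem:visit}, up to a small remainder. Norms in this proof are sup norms. Put $\Delta_l:=Q_l-Q^*_{\mu_1}$. Step $l$ changes only the entry $i_l$, and \eqref{eq:bellman} gives
\[
\Delta_{l+1}(i_l)=(1-\beta_l)\Delta_l(i_l)+\beta_l(\xi_l+g_l),\qquad |g_l|\le\rho\norm{\Delta_l}+BL\kappa .
\]
Here $g_l$ is $\rho\big(\max_aQ_l(s_{l+1},a)-V^*(s_{l+1})\big)$ plus the change in $R(i_l,\mu)+\rho\sum_{s'}P(s'\mid i_l,\mu)V^*(s')$ as $\mu$ moves from $\mu_1$ to $\mu_l$. That change is bounded by \eqref{eq:drift}.

The condition on $\nu$ and $c_\beta$ provides $C_1\ge C_0$ such that $ct\beta_t\ge1$ for $t\ge C_1$. Fix $t\ge C_1\Lambda$ and let $m:=\lceil qt\rceil<t$. For $m\le l\le t$, define
\[
M_l(i):=\sum_{j=m}^{l-1}\one\{i_j=i\}\beta_j\xi_j,\qquad U_l:=\Delta_l-M_l .
\]
By \eqref{eq:event}, $\norm{M_l}\le W:=B\beta_mr_t$. Put $h:=B(2W+BL\kappa)$. Step $l$ changes only the entry $i_l$ of $U$, and the noise $\xi_l$ cancels:
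\[
U_{l+1}(i_l)=(1-\beta_l)U_l(i_l)+\beta_ly_l,\qquad y_l:=g_l-M_l(i_l),\qquad |y_l|\le\rho\norm{U_l}+(1-\rho)h .
\]
Let $D:=\norm{\Delta_m}=\norm{U_m}$. Induction on $l$ gives $\norm{U_l}\le D+h$ and $|y_l|\le\rho D+h$. Each $U_t(i)$ is a convex combination of $U_m(i)$ and some of the $y_l$. By Lemma~\ref{lem:visit}, the weight of $U_m(i)$ is at most $e^{-ct\beta_t}\le\frac12$. Thus $\norm{U_t}\le\rho D+\frac12(1-\rho)D+h=qD+h$. Since $\beta_m\le c_\beta(qt)^{-\nu}$, we obtain
\[
\norm{\Delta_t}\le q\norm{\Delta_m}+h+W\le q\norm{\Delta_m}+C_2\varphi(t),\qquad \varphi(t):=\sqrt\Lambda\,t^{1/2-\nu}+\kappa .
\]
Now $\varphi(m)\le q^{-1/2}\varphi(t)$, because $m\ge qt$ and $\frac12<\nu\le1$. For $t<C_1\Lambda$ we have $\norm{\Delta_t}\le B\le B\sqrt{C_1}\,\varphi(t)$. Strong induction on $t$ gives $\norm{\Delta_t}\le C\varphi(t)$ with $C:=\max\{B\sqrt{C_1},\,C_2/(1-\sqrt q)\}$.
\end{proof}

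\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We state the telescoping inequality, write an episode as one relaxation step, and then choose the two references.

\begin{lemma}\label{lem:avg}
In a normed space, let $z^{k+1}=(1-c_k)z^k+c_k\tilde z^k$ for $k<K$, where $1\ge c_1\ge\dots\ge c_{K-1}>0$. If $\norm{z^k-w^k}\le2$ for all $k\le K$, then
\[
\big\langle\norm{z-w}\big\rangle\le\big\langle\norm{\tilde z-w}\big\rangle+\frac2{Kc_{K-1}}+\frac1K\sum_{k<K}\frac{\norm{w^{k+1}-w^k}}{c_k}.
\]
\end{lemma}
\begin{proof}
Let $x_k:=\norm{z^k-w^k}$ and $c_0:=1$. By the triangle inequality and then monotonicity of $c_k$,
\[
x_k-\norm{\tilde z^k-w^k}-\frac{\norm{w^{k+1}-w^k}}{c_k}\le\frac{x_k-x_{k+1}}{c_k}\le\frac{2-x_{k+1}}{c_k}-\frac{2-x_k}{c_{k-1}}.
\]
The right side telescopes to at most $2/c_{K-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One step per episode.} For $k<K$, define the targets $\tilde\pi^k$ and $\tilde\mu^k$ by
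\[
\pi^{k+1}=(1-\alpha_k)\pi^k+\alpha_k\tilde\pi^k,\qquad \mu^{k+1}=(1-\omega_k)\mu^k+\omega_k\tilde\mu^k .
\]
They need not be probability vectors. We claim that
\begin{align}
\norm{\tilde\pi^k-\Gamma^\lambda_1(\mu^k)}_{TV}&\le\epsilon_Q+\kappa+2\psi,\label{eq:tpi}\\
\norm{\tilde\mu^k-\Gamma_2(\pi^k,\mu^k)}_1&\le\sqrt S\epsilon_P+\kappa+\bar d\epsilon,\label{eq:tmu}\\
\norm{\mu^{k+1}-\mu^k}_1&\le(4+2\kappa)\omega_k.\label{eq:speed}
\end{align}

By \eqref{eq:pi},
\[
\tilde\pi^k=(1-\psi)\sm(Q^k_{T+1})+\psi u+\tfrac{1-\alpha_k}{\alpha_k}(\pi^k_T-\pi^k),
\]
which is within $2\psi+\kappa$ of $\sm(Q^k_{T+1})$ by \eqref{eq:drift}. The softmax is $\lambda$-Lipschitz from $\norm{\cdot}_\infty$ to $\norm{\cdot}_{TV}$. Indeed, at each state its derivative in a direction $v$ has $\ell_1$ norm $\lambda\,\mathbb E|v-\mathbb Ev|\le\lambda\sqrt{\operatorname{Var}v}\le\lambda\norm v_\infty$, with moments taken under the softmax distribution. This proves \eqref{eq:tpi}.

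Next, $\mu^{k+1}$ is a net point nearest to $G\mu^k_T$, where $G:=(1-\omega_k)I+\omega_k(\hat P^k_{T+1})^\top$ does not increase $\norm{\cdot}_1$. Using \eqref{eq:drift} and $\epsilon^\net\le\bar d\epsilon\,\omega_k$,
\[
\omega_k\norm{\tilde\mu^k-(\hat P^k_{T+1})^\top\mu^k}_1=\norm{\mu^{k+1}-G\mu^k}_1\le(\bar d\epsilon+\kappa)\omega_k .
\]
Each row of $\hat P^k_{T+1}-P_{\pi^k,\mu^k}$ has $\ell_1$ norm at most $\sqrt S\epsilon_P$, so \eqref{eq:tmu} follows. Finally, the net point $\mu^k$ is within $(2+\kappa)\omega_k$ of $G\mu^k_T$. So is the nearest net point $\mu^{k+1}$, which gives \eqref{eq:speed}.

\smallskip
\emph{The policy error.} Apply Lemma~\ref{lem:avg} to $z^k=\pi^k$ and $w^k=\Gamma^\lambda_1(\mu^k)$. By \eqref{eq:tpi}, \eqref{eq:speed} and Assumption~\ref{asm:contr},
\[
\avg{e_\pi}\le E_\pi+\frac{(4+2\kappa)d_1}{K}\sum_{k<K}\frac{\omega_k}{\alpha_k}.
\]
Since $\sum_{k<K}(k+1)^{\theta-\gamma}\le K^{1+\theta-\gamma}/(1+\theta-\gamma)$, this proves \eqref{eq:T1}.

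\smallskip
\emph{The mean-field error.} Apply Lemma~\ref{lem:avg} to $z^k=\mu^k$ and $w^k=\mu^*=\Gamma_2(\pi^*,\mu^*)$. With $f^k:=\norm{\pi^k-\pi^*}_{TV}$, \eqref{eq:tmu} and Assumption~\ref{asm:contr} give
\begin{equation}\label{eq:gain}
\avg{e_\mu}\le E_\mu+d_2\avg f+d_3\avg{e_\mu}.
\end{equation}
Substituting $f^k\le e^k_\pi+d_1e^k_\mu$ proves \eqref{eq:T2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:out}}
\begin{proof}
The derivations of \eqref{eq:tpi} and \eqref{eq:gain} are valid for all $\theta,\gamma\in[0,1)$. Lemma~\ref{lem:avg} with $z^k=\pi^k$ and $w^k=\pi^*=\Gamma^\lambda_1(\mu^*)$ gives $\avg f\le E_\pi+d_1\avg{e_\mu}$. Inserting this in \eqref{eq:gain} gives $\bar d\avg{e_\mu}\le E_\mu+d_2E_\pi$. The weights in $\avg{\cdot}$ sum to $1-1/K$, so the error of the output is at most $\avg f+\avg{e_\mu}+2/K$.
\end{proof}

\subsection{The exploration and drift terms are necessary}\label{app:ex}
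These two examples concern only the form of Theorem~\ref{thm:main} and are not used in any proof. Both satisfy Assumptions~\ref{asm:contr} and~\ref{asm:comm}, with $d_1=d_2=d_3=0$.

\emph{The term $\psi$ in \eqref{eq:T1}.} Take one state and two actions with rewards $0$ and $1$. Start from $Q^1_1=Q^*$ and $\pi^1_0=(1-\psi)\pi^*+\psi u$. The iterates never move and both estimation errors vanish. Yet $e^k_\pi=\psi\norm{u-\pi^*}_{TV}$ for all $k$ and $\zeta$.

\emph{The term $2^{1-\zeta}$ in \eqref{eq:T2}.} Take two states and one action, with $R\equiv0$ and $P(\cdot\mid s)=\mu^*=(0.9,0.1)$, so that $e^k_\pi=0$. Let $c_\mu=\frac12$, let $\mu^1_0$ and $\hat P^1_1$ be uniform, and fix $\zeta$ large. Put $x:=2^{-\zeta}$ and suppose $\epsilon_P+\epsilon\le0.01x$.

The estimate $\hat P^k_2$ rests on one transition, so its entries are at most $\frac34$. If $\mu^k(1)\ge0.85$, step $2$ therefore lowers the first coordinate by at least $0.1xc_\mu k^{-\gamma}$. For large $\zeta$, the later steps restore at most a fifth of this amount. As $1-\omega_k\ge\frac12$, we get
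\[
\tilde\mu^k(1)\le0.9+\epsilon_P+\epsilon-0.04x\le0.9-0.03x .
\]
If instead $\mu^k(1)<0.85$, then \eqref{eq:tmu} gives $\mu^{k+1}(1)\le0.875+\Os(x)$. By induction $\mu^k(1)\le0.9-0.03x$, so $e^k_\mu\ge0.06\cdot2^{-\zeta}$ for every $k$. The remaining terms of \eqref{eq:T2} can be made arbitrarily small: choose $\epsilon$ small and $K$ large, and then $T$ so large that $\epsilon_P$ is small with high probability, by the law of large numbers.

\end{document}
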